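# Convex sets described by linear inequalities with the sharpened strong CHIP in Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharpened strong conical hull intersection property (CHIP) holds exactly when a cone-convex program has Lagrange multipliers at every minimizer of every continuous convex objective. We ask which closed convex sets can be written as $\{x \mid Ax\le b\}$, with $A$ a bounded linear operator into a prescribed Banach lattice $Y$, so that this property holds. We show that if the Euclidean disc can be so written, then so can every non-empty closed convex subset of every separable Banach space. This happens if and only if some order bounded sequence in $Y$ has no weakly Cauchy subsequence. For every other infinite dimensional $Y$, a non-empty closed convex subset of $\mathbb R^n$ can be so written if and only if all its normal cones are generated by subsets of one countable set. The same criterion holds for sets with non-empty interior in any Banach space when $Y$ is infinite dimensional and order continuous, for instance $L^p[0,1]$ with $1\le p<\infty$. We also prove that if $Y$ is order continuous, and either the feasible set has an interior point or $A$ is compact, then the linear objectives with a multiplier form a meagre subset of each infinite dimensional normal cone.

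**Key words.** Strong conical hull intersection property – Lagrange multipliers – closure condition – Banach lattices – pointwise constraints

## 1. Introduction

We study the convex program

$$(P_f)\qquad \min\{f(x)\mid Ax\le b\},$$

where $X$ is a Banach space, $Y$ is a Banach lattice, $A:X\to Y$ is a bounded linear operator, $b\in Y$, and $f:X\to\mathbb R$ is continuous and convex. This is the model of Jeyakumar [9] with $C=X$, $S=Y_+$ and $g(x)=Ax-b$. It includes semi-infinite programs and control problems with pointwise linear constraints.

Jeyakumar proved that the sharpened strong CHIP is equivalent to the existence of Lagrange multipliers at all minimizers for all $f$, and that it follows from a weak\* closure condition. Neither result requires $S$ to have interior points, so both apply to the positive cone of $L^p$, where Slater's condition is unavailable. Both conditions, however, depend on how the feasible set is described. When they fail, one may hope to restore them by choosing other inequalities for the same set. This leads to the following question.

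*Given $Y$, which closed convex sets have some description $Ax\le b$ in $Y$ with the sharpened strong CHIP?*

We allow no auxiliary variables. We also keep $g$ affine and $C=X$, since otherwise the question is trivial: any closed convex set $K$ can be taken as $C$, or described by $g(x)=d(x,K)y_0$ with $y_0>0$.

Call $Y$ *tame* if every order bounded sequence in $Y$ has a weakly Cauchy subsequence. We obtain the following answers.

- If $Y$ is not tame, every non-empty closed convex subset of a separable Banach space has a description satisfying even the closure condition. If $Y$ is tame, the disc has no description with the sharpened strong CHIP (Theorem 4.1).
- Let $Y$ be infinite dimensional. Suppose that $Y$ is tame and $X=\mathbb R^n$, or that $Y$ is order continuous and the set has an interior point. Then the set has a description with the sharpened strong CHIP if and only if all its normal cones are generated by subsets of one countable set (Theorem 4.2).
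- Let $Y$ be order continuous, and suppose that the feasible set has an interior point or that $A$ is compact. Then, at a point with an infinite dimensional normal cone, a generic linear objective optimized there has no multiplier. Moreover, the closure condition forces $A$ to have finite rank (Theorem 3.1 and Corollary 3.1).

Multipliers for pointwise constraints have a long history. For state constraints they are in general only measures [4], whereas certain mixed control-state constraints have multipliers that are functions [15]. Generalized interior point conditions for cones with empty interior are developed in [2, 3]. These works concern a given system of constraints. Martin, Ryan and Stern [11] showed that, in infinite dimensional vector lattices, the interior points needed for Slater's condition bring singular dual functionals with them. That result concerns the constraint space and does not identify the feasible sets for which such functionals can be avoided. In the other direction, the system of all linear inequalities valid on a closed convex set always has finitely supported multipliers; see [7, 14] for Farkas–Minkowski and locally Farkas–Minkowski systems. There the constraint space is not prescribed. To our knowledge the question above has not been considered.

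Two ideas from Banach space theory are used. The distinction between tame and non-tame lattices is that of Lotz and Rosenthal [10], who showed that $Y$ is not tame exactly when it has a subspace order isomorphic to the continuous functions on the Cantor set. Proposition 3.1 is a variant of their result, which we prove in the form we need. Lemma 3.1 adapts Grothendieck's theorem [8] that, for a finite measure, a closed subspace of $L^p$ consisting of bounded functions is finite dimensional.

The paper is organized as follows. Section 2 fixes the terminology and recalls some facts on Banach lattices. Section 3 establishes the obstructions to the existence of multipliers for a given description. Section 4 characterizes the sets with a suitable description and shows by examples the role of the hypotheses.

## 2. Preliminaries

All spaces are real, and $B_X$ is the closed unit ball of $X$. For a non-empty closed convex set $K\subset X$ and $x\in K$, we write

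$$N_K(x)=\{u\in X^*\mid u(y-x)\le0\ \ \forall y\in K\},\qquad \sigma_K(u)=\sup_{y\in K}u(y).$$

The epigraph of $\sigma_K$ is denoted by $\operatorname{Epi}\sigma_K$. The set of finite non-negative combinations of elements of $G$ is $\operatorname{cone}G$, with $\operatorname{cone}\emptyset=\{0\}$. The dimension of a cone is that of its linear span.

A *description* of $K$ in a Banach lattice $Y$ is a pair $(A,b)$, with $A:X\to Y$ bounded and linear and $b\in Y$, such that $K=\{x\mid Ax\le b\}$. For $g(x)=Ax-b$, the cones $Ng(x)_o$ and $\bigcup_{\lambda\ge0}\operatorname{Epi}(\lambda g)^*$ of [9] become

$$N_0(x)=\{A^*\lambda\mid \lambda\in Y^*_+,\ \lambda(b-Ax)=0\},$$

$$M=\{(A^*\lambda,\lambda(b)+r)\mid \lambda\in Y_+^*,\ r\ge0\}.$$

The cone $N_K(x)$ consists of the linear functionals maximized over $K$ at $x$, and $N_0(x)$ consists of those that have a multiplier. The weak\* closure of $M$ is $\operatorname{Epi}\sigma_K$; see [9, (2.3)].

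**Definition 2.1.** *A description of $K$ is **qualified** if $\{X,K\}$ has the sharpened strong CHIP, that is, if $N_0(x)=N_K(x)$ for every $x\in K$. It is **closed** if $M$ is weak\* closed, that is, if $M=\operatorname{Epi}\sigma_K$.*

Closed descriptions are qualified [9, Proposition 3.4]. A description is qualified if and only if, for every continuous convex $f$, each minimizer of $(P_f)$ has a Lagrange multiplier [9, Theorem 3.3]. Both notions are preserved when $K$ is translated and $b$ is changed accordingly.

We use the following standard facts; see [12].

**(L1)** For $0\ne e\in Y_+$ there are a compact Hausdorff space $\Omega$ and an injective lattice homomorphism $J:C(\Omega)\to Y$ which maps $1$ to $e$ and the unit ball onto $[-e,e]$. We call $J$ the *Kakutani map* of $e$.

**(L2)** The lattice $Y$ is order continuous if and only if its order intervals are weakly compact. This is also equivalent to every order bounded disjoint sequence tending to $0$ in norm.

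**(L3)** If $I$ is a closed ideal, then $Y/I$ is a Banach lattice, which is order continuous if $Y$ is. Its positive functionals are the positive functionals on $Y$ that vanish on $I$.

**(L4)** An infinite dimensional Banach lattice contains a disjoint sequence of positive unit vectors.

By (L2), order continuous lattices are tame. These include $c_0$ and all $L^p(\mu)$ with $1\le p<\infty$. The lattice $c$ of convergent sequences is tame but not order continuous. The lattices $C[0,1]$, $\ell^\infty$ and $L^\infty[0,1]$ are not tame.

We also use the Dunford–Pettis property of $C(\Omega)$: a weakly compact operator defined on $C(\Omega)$ maps weakly compact sets to norm compact sets [1, Chapter 5].

**Lemma 2.1.** *Let $V:E\to Y$ be a lattice homomorphism on a vector lattice $E$. Let $\mu$ be a positive linear functional on $E$ with $\mu(f)\le\|Vf\|$ for all $f\ge0$. Then $\mu=\lambda\circ V$ for some $\lambda\in Y_+^*$ with $\|\lambda\|\le1$.*

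*Proof.* The function $p(y)=\|y_+\|$ is sublinear, and $\mu(f)\le\mu(f_+)\le p(Vf)$ for every $f\in E$. So $Vf\mapsto\mu(f)$ is well defined and has a linear extension $\lambda\le p$ to $Y$. This inequality gives $\lambda\ge0$ and $\|\lambda\|\le1$. □

**Lemma 2.2.** *Let $(A,b)$ be a closed description of $K$ in $Y$. Put*

$$\hat A(x,t)=(Ax-tb,-t),\qquad \hat K=\{(x,t)\in X\times\mathbb R\mid \hat A(x,t)\le0\}.$$

*Then $(\hat A,0)$ is a qualified description of $\hat K$ in $Y\times\mathbb R$, and*

$$N_{\hat K}(0)=\{(u,-r)\mid (u,r)\in\operatorname{Epi}\sigma_K\}.$$

*If $K$ has an interior point, then so does $\hat K$.*

*Proof.* The image of the positive cone under $\hat A^*$ is $\{(u,-r)\mid(u,r)\in M\}$. It is weak\* closed, so it equals $N_{\hat K}(0)$ by the bipolar theorem. A normal to the cone $\hat K$ at $w$ is an element of $N_{\hat K}(0)$ vanishing at $w$. It therefore has the form $\hat A^*\lambda$ with $\lambda\ge0$ and $\lambda(\hat Aw)=0$. Finally, $\hat K$ contains $(tx,t)$ for all $x\in K$ and $t>0$. □

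## 3. Obstructions to Lagrange Multipliers

We first show that, in an order continuous lattice, multipliers cannot account for an infinite dimensional normal cone when $K$ has an interior point or $A$ is compact. We then bound the number of extreme normals that can have a multiplier.

**Lemma 3.1.** *Let $Y$ be order continuous, let $A:X\to Y$ be bounded and linear, and let $W$ be the weak\* closure of $A^*(Y_+^*)$. Assume that, for some $\kappa>0$,*

$$|u(y)|\le\kappa\|Ay\|\qquad\forall u\in W\cap B_{X^*},\ \forall y\in X. \tag{3.1}$$

*Then $A$ has finite rank in each of the following cases:*

*(a) there is $z\in X$ with $u(z)\ge\|u\|$ for all $u\in W$;*

*(b) $A$ is compact.*

*Proof.* Let $Z=\{y\mid Ay\le0\}$. By the bipolar theorem, $W$ and $Z$ are polar to each other.

(a) Put $e=Az$. The vectors $-z$ and $\pm y-\|y\|z$ lie in $Z$, so $e\ge0$ and $|Ay|\le\|y\|e$ for every $y$. We may assume that $e\ne0$. Then $A=J\tilde A$, where $J$ is the Kakutani map of $e$ and $\tilde A:X\to C(\Omega)$ has norm at most $1$.

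For $\omega\in\Omega$, the functional $y\mapsto(\tilde Ay)(\omega)$ is non-positive on $Z$, and so belongs to $W\cap B_{X^*}$. Hence (3.1) gives

$$\|\tilde Ay\|_\infty\le\kappa\|J\tilde Ay\|\qquad\forall y\in X.$$

Thus $J$ is an isomorphism on the closure $R$ of the range of $\tilde A$. By (L2), $J$ is weakly compact, so $B_R$ is weakly compact. By the Dunford–Pettis property, $J(B_R)$ is norm compact. Therefore $R$ is finite dimensional.

(b) By (3.1) and the Hahn–Banach theorem, $W\cap B_{X^*}\subset\kappa A^*(B_{Y^*})$. So $W\cap B_{X^*}$ is norm compact, and the subspace $L=W\cap(-W)$ is finite dimensional. Let $X_0\subset X$ be the annihilator of $L$. It has finite codimension and contains $Z$.

The cone associated with $A_0=A|_{X_0}$ is the polar $W_0$ of $Z$ in $X_0^*$. Every extension to $X$ of an element of $W_0$ belongs to $W$. Taking norm preserving extensions, we see that $A_0$ satisfies (3.1) and that $\Sigma=\{u\in W_0\mid\|u\|=1\}$ is norm compact.

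If $u\in W_0$ vanishes on $Z$, then its extensions lie in $L$, so $u=0$. Hence each $u\in\Sigma$ is strictly negative at some point of $Z$. By compactness, finitely many such points suffice for all of $\Sigma$. A suitable negative multiple $z$ of their sum satisfies $u(z)\ge1$ on $\Sigma$. By (a), $A_0$ has finite rank, and hence so has $A$. □

**Theorem 3.1.** *Let $(A,b)$ be a description of $K$ in an order continuous lattice $Y$. Assume that $K$ has an interior point or that $A$ is compact. If $x\in K$ and $N_K(x)$ is infinite dimensional, then $N_0(x)$ is meagre in $N_K(x)$ for the norm topology.*

*Proof.* Let $I$ be the closed ideal generated by $b-Ax$. Put $Y_1=Y/I$, and let $A_1:X\to Y_1$ be $A$ followed by the quotient map. A positive functional vanishes at $b-Ax$ if and only if it vanishes on $I$. So, by (L3),

$$N_0(x)=\bigcup_{n\ge1}H_n,\qquad H_n=\{A_1^*\lambda\mid\lambda\in (Y_1^*)_+,\ \|\lambda\|\le n\}.$$

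Each $H_n$ is weak\* compact, and hence norm closed.

Suppose that $N_0(x)$ is not meagre in $N_K(x)$. Then there are $n$, $\varepsilon>0$ and $u_0\in N_K(x)$ such that $H_n$ contains every element of $N_K(x)$ within distance $\varepsilon$ of $u_0$. For $u\in N_K(x)\cap B_{X^*}$, both $u_0$ and $u_0+\varepsilon u$ belong to $H_n$. Thus

$$N_K(x)\cap B_{X^*}\subset\frac{2n}{\varepsilon}A_1^*(B_{Y_1^*}). \tag{3.2}$$

The weak\* closure of $N_0(x)$ is contained in $N_K(x)$, so $A_1$ satisfies (3.1).

If $x_0+rB_X\subset K$ with $r>0$, then $u(x-x_0)\ge r\|u\|$ for all $u\in N_K(x)$, and case (a) of Lemma 3.1 applies. If $A$ is compact, case (b) applies. In either case $A_1$ has finite rank. By (3.2), $N_K(x)$ is finite dimensional, a contradiction. □

By Baire's theorem, a qualified description satisfying the hypotheses of Theorem 3.1 has only finite dimensional normal cones. The closure condition is more restrictive still.

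**Corollary 3.1.** *Let $(A,b)$ be a closed description of $K$ in an order continuous lattice. If $K$ has an interior point or $A$ is compact, then $A$ has finite rank.*

*Proof.* Theorem 3.1 applies to the qualified description $(\hat A,0)$ of Lemma 2.2. So $N_{\hat K}(0)$, and with it $\operatorname{Epi}\sigma_K=M$, is finite dimensional. Hence $A^*(Y_+^*)$ is finite dimensional, and it spans the range of $A^*$. □

*Example 3.1.* Consider the state constraint

$$K=\Big\{x\in L^2(0,1)\ \Big|\ \int_0^tx(s)\,ds\le1\ \ \forall t\in[0,1]\Big\}.$$

Viewed in $C[0,1]$, this description satisfies Slater's condition and is qualified. Let $\bar x$ equal $2$ on $(0,\frac12)$ and $0$ elsewhere. The functionals $x\mapsto\int_0^tx$, for $t\in[\frac12,1]$, are linearly independent normals at $\bar x$. Also, $K$ contains the unit ball. So, for *every* description of $K$ in *any* $L^p(\mu)$ with $1\le p<\infty$, a generic element of $N_K(\bar x)$ has no multiplier.

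We now turn to the second obstruction. For a compact metric space $Q$ and a positive operator $T:C(Q)\to Y$, put

$$D(T)=\{t\in Q\mid\delta_t\in T^*(Y_+^*)\},$$

where $\delta_t$ is the unit mass at $t$. Let $\Delta\subset[0,1]$ be the Cantor set.

**Proposition 3.1.** *(i) If $Y$ is tame, then $D(T)$ is countable for all such $Q$ and $T$.*

*(ii) If $Y$ is not tame, then there is a positive operator $T:C[0,1]\to Y$ with $\Delta\subset D(T)$.*

*Proof.* (i) The set $D(T)$ is the union of the closed sets $\{t\mid\delta_t\in T^*(Y^*_+\cap nB_{Y^*})\}$. If it is uncountable, it therefore contains a homeomorphic copy $P$ of $\{-1,1\}^{\mathbb N}$. Extend the coordinate functions of $P$ to functions $f_k\in C(Q)$ with $|f_k|\le1$. Every subsequence of $(f_k)$ diverges at some point of $P$. So the sequence $(Tf_k)\subset[-T1,T1]$ has no weakly Cauchy subsequence, and $Y$ is not tame.

(ii) Let $(y_k)\subset[-e,e]$ have no weakly Cauchy subsequence, and let $J$ be the Kakutani map of $e$. Put $Q=[-1,1]^{\mathbb N}$ and $h=(J^{-1}y_k)_k:\Omega\to Q$. The formula $Vf=J(f\circ h)$ defines a lattice homomorphism $V:C(Q)\to Y$, which maps the $k$-th coordinate function $p_k$ to $y_k$. By Lemma 2.1,

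$$\mathcal M:=V^*(Y_+^*\cap B_{Y^*})=\Big\{\mu\ge0\ \Big|\ \int f\,d\mu\le\|Vf\|\ \ \forall f\in C(Q)_+\Big\}.$$

This set of measures is weak\* compact and metrizable. It contains every positive measure dominated by one of its members.

Choose a maximal family of mutually singular non-zero members of $\mathcal M$. Suppose that it is countable, say $\{\mu_j\}$, and put $\nu=\sum_j2^{-j}\mu_j$. The $\nu$-singular part of any $\mu\in\mathcal M$ belongs to $\mathcal M$, so it vanishes by maximality. Since $L^1(\nu)$ is separable, a subsequence of $(p_k)$ converges weak\* in $L^\infty(\nu)$. Along this subsequence, $\lambda(y_k)=\int p_k\,d(V^*\lambda)$ converges for every $\lambda\in Y_+^*$, and hence for every $\lambda\in Y^*$. This contradicts the choice of $(y_k)$.

So the family is uncountable. For some $\gamma>0$, uncountably many of its members have mass greater than $\gamma$. Removing countably many of these, we obtain a non-empty family $\mathcal G$ of such members with no weak\* isolated point.

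For finite binary strings $s$ we construct open sets $U_s\subset Q$ and measures $\mu_s\in\mathcal G$ such that $\mu_s(U_s)>\gamma$ and such that $\overline{U}_{s0}$ and $\overline{U}_{s1}$ are disjoint subsets of $U_s$. Start with $U_\emptyset=Q$ and any $\mu_\emptyset\in\mathcal G$. Given $U_s$ and $\mu_s$, the set $\{\mu\in\mathcal M\mid\mu(U_s)>\gamma\}$ is a weak\* neighbourhood of $\mu_s$ in $\mathcal M$. It therefore contains distinct members $\mu_{s0},\mu_{s1}$ of $\mathcal G$. Being mutually singular, they give mass greater than $\gamma$ to two disjoint compact subsets of $U_s$. Let $U_{s0}$ and $U_{s1}$ be small open neighbourhoods of these subsets.

Identify $\Delta$ with $\{0,1\}^{\mathbb N}$, and put $F_t=\bigcap_n\overline U_{t|n}$ for $t\in\Delta$. A weak\* cluster point $\mu_t\in\mathcal M$ of $(\mu_{t|n})_n$ satisfies $\mu_t(\overline U_{t|n})\ge\gamma$ for all $n$. Hence $\mu_t(F_t)\ge\gamma$.

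The union of the disjoint sets $F_t$ is compact, and the function on this union that equals $t$ on $F_t$ is continuous. Extend it to a continuous function $\pi:Q\to[0,1]$, and define $Tf=V(f\circ\pi)$. The restriction of $\mu_t$ to $F_t$ belongs to $\mathcal M$, so it equals $V^*\lambda$ for some $\lambda\ge0$. Then $T^*\lambda=\mu_t(F_t)\delta_t$, and so $t\in D(T)$. □

When $0\in\operatorname{int}K$, we write

$$K^\bullet=\{u\in X^*\mid\sigma_K(u)\le1\},\qquad \Phi_x=\{u\in K^\bullet\mid u(x)=1\}\quad(x\in K).$$

The set $K^\bullet$ is convex and weak\* compact. Each $\Phi_x$ is a weak\* compact face of $K^\bullet$, possibly empty, and $N_K(x)=\operatorname{cone}\Phi_x$.

**Proposition 3.2.** *Let $(A,b)$ be a description of $K$ in $Y$, with $0\in\operatorname{int}K$. Assume that $Y$ is order continuous, or that $Y$ is tame and $X$ is separable. Then only countably many extreme points of $K^\bullet$ have the form $A^*\lambda$ with $\lambda\in Y_+^*$ and $\lambda(b)=1$. In particular, if the description is qualified, then*

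$$G=\bigcup_{x\in K}\operatorname{ext}\Phi_x$$

*is countable.*

*Proof.* We have $b\ge0$ and may assume that $b\ne0$. If $rB_X\subset K$, then $|Ay|\le r^{-1}\|y\|b$ for all $y$. So $A=J\tilde A$, where $J$ is the Kakutani map of $b$. Define $a(\omega)\in X^*$ by $a(\omega)(y)=(\tilde Ay)(\omega)$. Since $\tilde Ay\le1$ for $y\in K$, this gives a weak\* continuous map $a:\Omega\to K^\bullet$.

Let $u=A^*\lambda_u$ be an extreme point of the stated form. Then $\mu_u=J^*\lambda_u$ is a Radon probability measure on $\Omega$, and its image under $a$ has barycentre $u$. The only Radon probability measure on a compact convex set whose barycentre is an extreme point is the unit mass at that point [13, Proposition 1.4]. Thus $\mu_u$ is carried by $a^{-1}(u)$.

Suppose that $Y$ is tame and $X$ is separable. Then $K^\bullet$ is metrizable, and $u\in D(T)$ for the positive operator $Tf=J(f\circ a)$ on $C(K^\bullet)$. Proposition 3.1(i) gives the conclusion.

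Suppose that $Y$ is order continuous. Then $J$, and hence $J^*$, is weakly compact. The measures $\mu_u$ are mutually singular, so any infinite sequence of them is equivalent to the unit vector basis of $\ell^1$ and is not relatively weakly compact. Hence, for each $n$, only finitely many $u$ satisfy $\|\lambda_u\|\le n$.

Finally, let the description be qualified and let $u\in\operatorname{ext}\Phi_x$. Then $u$ is extreme in $K^\bullet$, and $u=A^*\lambda$ for some $\lambda\ge0$ with $\lambda(b)=\lambda(Ax)=1$. □

## 4. Necessary and Sufficient Conditions for Qualified Descriptions

We begin by showing that the disc alone decides whether a lattice can describe all closed convex subsets of separable spaces.

**Theorem 4.1.** *For a Banach lattice $Y$, the following are equivalent:*

*(1) The Euclidean unit disc in $\mathbb R^2$ has a qualified description in $Y$.*

*(2) $Y$ is not tame.*

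*(3) Every non-empty closed convex subset of every separable Banach space has a closed description in $Y$.*

*Proof.* [(1) ⟹ (2)]. For the disc, the set $G$ of Proposition 3.2 is the unit circle, which is uncountable.

[(2) ⟹ (3)]. Let $K$ be a non-empty closed convex subset of a separable space $X$. The set

$$W=\{(u,r)\in\operatorname{Epi}\sigma_K\mid\|u\|\le1,\ |r|\le1\}$$

is convex, weak\* compact and metrizable. As in the proof of the Banach–Mazur theorem, choose a continuous map of $\Delta$ onto $W$ and extend it affinely over the gaps of $\Delta$. This gives a weak\* continuous map $t\mapsto(u_t,r_t)$ from $[0,1]$ to $W$. With $T$ as in Proposition 3.1(ii), define

$$Ax=T\big(t\mapsto u_t(x)\big),\qquad b=T\big(t\mapsto r_t\big).$$

The operator $A$ is bounded. If $x\in K$, then $u_t(x)\le r_t$ for all $t$, so $Ax\le b$.

For each $t\in\Delta$ there is $\lambda_t\ge0$ with $T^*\lambda_t=\delta_t$, and hence $(A^*\lambda_t,\lambda_t(b))=(u_t,r_t)$. So $M$ contains $\operatorname{cone}W=\operatorname{Epi}\sigma_K$. It follows that $Ax\le b$ implies $u(x)\le\sigma_K(u)$ for all $u$, that is, $x\in K$. Thus $(A,b)$ describes $K$, and $M=\operatorname{Epi}\sigma_K$.

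[(3) ⟹ (1)]. Closed descriptions are qualified. □

We next identify the sets that a tame lattice can describe.

**Definition 4.1.** *A non-empty closed convex set $K\subset X$ is of **countable type** if there is a countable set $G\subset X^*$ such that*

$$N_K(x)=\operatorname{cone}\big(G\cap N_K(x)\big)\qquad\forall x\in K.$$

**Theorem 4.2.** *Let $Y$ be an infinite dimensional Banach lattice, and let $K$ be a non-empty closed convex subset of a Banach space $X$. Assume one of the following:*

*(a) $Y$ is tame and $X$ is finite dimensional;*

*(b) $Y$ is order continuous and $K$ has an interior point.*

*Then:*

*(i) $K$ has a qualified description in $Y$ if and only if $K$ is of countable type.*

*(ii) $K$ has a closed description in $Y$ if and only if $\operatorname{Epi}\sigma_K$ is the conical hull of a countable set.*

*Proof.* [Necessity in (i)]. Let $(A,b)$ be a qualified description. Suppose first that $K$ has an interior point, which we take to be $0$. Every $N_K(x)$ is finite dimensional: this is clear in case (a), and follows from Theorem 3.1 in case (b). So each $\Phi_x$ is a finite dimensional compact convex set, and is the convex hull of its extreme points. The countable set $G$ of Proposition 3.2 therefore satisfies Definition 4.1.

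It remains to treat case (a) when $K$ has empty interior. Take $0$ in the relative interior of $K$, and put $X_0=\operatorname{span}K$. Then $(A|_{X_0},b)$ describes $K$ in $X_0$. This description is qualified, because each normal in $X_0^*$ extends to a normal in $X^*$. The previous paragraph gives a countable set $G_0\subset X_0^*$. Let $G$ consist of one extension of each element of $G_0$, together with a basis of $X_0^\perp$ and its negatives. Then $G$ satisfies Definition 4.1.

[Necessity in (ii)]. Apply the necessity in (i) to the description of $\hat K$ in $Y\times\mathbb R$ given by Lemma 2.2. Hypothesis (a) or (b) carries over to this description. So $N_{\hat K}(0)$, and hence $\operatorname{Epi}\sigma_K$, is the conical hull of a countable set.

[Sufficiency]. By (L4), choose disjoint positive unit vectors $y_i\in Y$. Lemma 2.1, applied to the map $t\mapsto\sum_it_iy_i$ on finitely supported sequences, gives $\lambda_j\in Y_+^*$ with $\lambda_j(y_j)=1$ and $\lambda_j(y_i)=0$ for $i\ne j$.

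In (ii), let the pairs $(a_i,\beta_i)$ generate $\operatorname{Epi}\sigma_K$. In (i), let the $a_i$ be the elements of $G$ that lie in some normal cone, and put $\beta_i=\sigma_K(a_i)$. Add zero pairs if there are only finitely many, and rescale so that $\|a_i\|+|\beta_i|\le2^{-i}$. Define

$$Ax=\sum_ia_i(x)y_i,\qquad b=\sum_i\beta_iy_i.$$

Then $(A^*\lambda_i,\lambda_i(b))=(a_i,\beta_i)$. Moreover, $Ax\le b$ holds if and only if $a_i(x)\le\beta_i$ for all $i$. In (ii) it follows at once that $(A,b)$ describes $K$ and that $M=\operatorname{Epi}\sigma_K$.

In (i), let $x\in K$ and $u\in N_K(x)$. Then $u$ is a finite sum $\sum_i\alpha_ia_i$ with $\alpha_i>0$ and $a_i(x)=\beta_i$. So every solution $y$ of $Ay\le b$ satisfies $u(y)\le u(x)$. Since $K$ is the intersection of its supporting half-spaces, $(A,b)$ describes $K$. The functional $\lambda=\sum_i\alpha_i\lambda_i$ satisfies $A^*\lambda=u$ and $\lambda(b-Ax)=0$. Hence the description is qualified. □

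A finite dimensional Banach lattice is $\mathbb R^m$ with the coordinatewise order, and it describes exactly the polyhedra given by $m$ inequalities. Theorems 4.1 and 4.2 thus settle the question for every Banach lattice when $X=\mathbb R^n$.

*Example 4.1.* Let $\Theta=\{0,\pm2\pi/3\}\cup\{1/k\mid k\ge1\}$ and

$$K=\{x\in\mathbb R^2\mid x_1\cos\theta+x_2\sin\theta\le1\ \ \forall\theta\in\Theta\}.$$

Since $\Theta$ is compact and the inequalities hold strictly at $0$, each normal cone is generated by the active vectors $(\cos\theta,\sin\theta)$. So this non-polyhedral set has a qualified description in every infinite dimensional Banach lattice.

In contrast, a set $G$ as in Definition 4.1 must meet every extreme ray of every normal cone. Hence the second-order cone in $\mathbb R^n$, $n\ge3$, and the cone of positive semidefinite matrices of order at least $2$ have no qualified description in $L^p(\mu)$, $1\le p<\infty$, or in any other tame lattice.

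For bounded sets we obtain a restriction on the space $X$ itself. We use Fonf's theorem [5]; see also [6, Section 6]. It states that an infinite dimensional Banach space contains an isomorphic copy of $c_0$ if there is a countable subset of its dual unit ball on which every vector attains its norm.

**Corollary 4.1.** *Let $X$ be an infinite dimensional Banach space containing no isomorphic copy of $c_0$. Then no bounded closed convex subset of $X$ with an interior point has a qualified description in a tame lattice.*

*Proof.* Suppose that $(A,b)$ is such a description of $K$, with $0\in\operatorname{int}K$. Let $X_1$ be a separable infinite dimensional closed subspace, and put $K_1=K\cap X_1$. Since $X_1$ meets $\operatorname{int}K$, each normal to $K_1$ in $X_1^*$ extends to a normal to $K$ at the same point. So $(A|_{X_1},b)$ is a qualified description of $K_1$.

By Proposition 3.2, the set $G$ associated with $K_1$ is countable. At each boundary point $x$ of $K_1$, the face $\Phi_x$ is non-empty and has an extreme point. Hence every vector attains its norm on $G\cup(-G)$, for the equivalent norm on $X_1$ with unit ball $K_1\cap(-K_1)$. By Fonf's theorem, $X_1$ contains $c_0$, a contradiction. □

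The unit ball of $c_0$ is of countable type, so the exception is needed. We now show that order continuity in Theorem 3.1 and Theorem 4.2(b) cannot be replaced by any weaker condition on $Y$. The test set is the positive cone $c_+$ of $c$. It has interior points, and its normal cone at $0$ has uncountable algebraic dimension.

**Proposition 4.1.** *The cone $c_+$ has a qualified description in $Y$ if and only if $Y$ is not order continuous.*

*Proof.* Necessity follows from Theorem 3.1.

Suppose that $Y$ is not order continuous. By (L2), there are disjoint vectors $y_n\in[0,e]$ with $\|y_n\|\ge\gamma>0$. Let $J$ be the Kakutani map of $e$, and put $f_n=J^{-1}y_n$ and $\eta=\gamma/(2\|e\|)$. Choose positive functionals $\lambda_n$ of norm one with $\lambda_n(y_n)\ge\gamma$. The measure $\mu_n=J^*\lambda_n$ has mass at most $\|e\|$, so

$$\mu_n(\{f_n\ge\eta\})\ge\gamma-\eta\|e\|=\gamma/2.$$

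By Lemma 2.1, the normalized restriction of $\mu_n$ to $\{f_n\ge\eta\}$ equals $J^*\lambda_n'$ for some $\lambda_n'\ge0$ with $\|\lambda_n'\|\le2/\gamma$.

The functions $z_n=\min\{f_n/\eta,1\}$ are disjoint. For $t\in c$ with limit $t_\infty$, define

$$Tt=J\Big(t_\infty1+\sum_n(t_n-t_\infty)z_n\Big).$$

The series converges uniformly, $T$ is positive, and $\lambda_n'(Tt)=t_n$. A weak\* cluster point $\lambda'_\infty$ of $(\lambda_n')$ satisfies $\lambda_\infty'(Tt)=t_\infty$. Every positive functional on $c$ has the form $t\mapsto\alpha_\infty t_\infty+\sum_n\alpha_nt_n$ with non-negative summable coefficients. Hence $T^*(Y_+^*)=(c^*)_+$, and $(-T,0)$ is a closed description of $c_+$. □

The last example shows that the interior point in Theorem 4.2(b) cannot be omitted, even for a bounded set in Hilbert space. It uses the classical Riesz products.

*Example 4.2.* Let $X=\ell^2$ and $K=\{x\mid\sum_k|x_k|\le1\}$. The normal cone at $e_1$ is $\{u\in\ell^2\mid u_1=\|u\|_\infty\}$. It has interior points, so $K$ is not of countable type.

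Let $Y=L^p(\{-1,1\}^{\mathbb N})$, $1\le p<\infty$, with the uniform product measure and coordinate functions $r_k$. Put

$$Ax=\sum_kx_kr_k,\qquad b=1.$$

By Khintchine's inequality, $A$ is bounded. Averaging over all but finitely many coordinates shows that $Ax\le1$ if and only if $x\in K$. We claim that this description is closed.

Let $u\in\ell^2$ with $\|u\|_\infty\le1$. Take $n$ so large that the tail $(u_k)_{k>n}$ has small $\ell^2$ norm. Khintchine's inequality in $L^1$ and the Hahn–Banach theorem then give a function $\varphi$ of the coordinates $k>n$ with $|\varphi|\le1$ and $\int\varphi r_k=u_k$ for $k>n$. Replacing $\varphi$ by its odd part, we may assume that $\int\varphi=0$. The function

$$\lambda=(1+\varphi)\prod_{k\le n}(1+u_kr_k)$$

is bounded and non-negative, and satisfies $\int\lambda=1$ and $A^*\lambda=u$. Since $\sigma_K(u)=\|u\|_\infty$, we obtain $M=\operatorname{Epi}\sigma_K$.

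On the other hand, $K$ has no qualified description $(A,b)$ in $\ell^p$, $1\le p<\infty$, or in $c_0$. For such a description, the range of $A^*$ would contain $N_K(e_1)$. So $A^*$ would be surjective and $A$ would be bounded below. But $\pm e_k\in K$ gives $Ae_k\in[-b,b]$ for all $k$, and order intervals in these lattices are norm compact. This is impossible.

We close by noting the limits of these results. In infinite dimensional $X$, we have not classified the sets with empty interior that have a qualified description in a given tame lattice. Example 4.2 shows that the answer there distinguishes $L^2$ from $\ell^2$. Nor have we classified the infinite dimensional sets with interior for tame lattices that are not order continuous. For these, Proposition 3.2 and Corollary 4.1 give necessary conditions only.
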